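# Forget the diagonal: Sampling the pivots of randomly pivoted Cholesky in $\widetilde O(Nk+k^\omega)$ operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly pivoted Cholesky (RPCholesky) selects $k$ columns of an $N\times N$ positive-semidefinite matrix. It reads about $Nk$ entries, yet its simple and accelerated implementations perform $\Theta(Nk^2)$ operations. This paper removes the extra factor of $k$. The results assume exact real arithmetic, allow an inverse-polynomial total variation error in the pivot distribution, and return the approximation in implicit form. When $N\ge k^{2+\gamma}$ for a fixed $\gamma>0$, the pivots can be sampled with $O(Nk)$ operations, which is optimal, and $O(N)$ storage. For all $N$ and $k$, they can be sampled with $\widetilde O(Nk+k^\omega)$ operations, where $\omega$ is any number above the matrix multiplication exponent. Neither bound depends on the spectrum. Reaching the second bound with greedy pivoting, or by reading only the diagonal and the pivot columns, would improve the best known algorithm for triangle detection. Applications include determinantal sampling, kernel ridge regression, and randomly pivoted QR.

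**Key words.** kernel method, Nyström approximation, Cholesky decomposition, rejection sampling, determinantal point process

**AMS subject classifications.** 65F55, 68W20, 68Q25

## 1. Introduction

This paper concerns the running time of a basic randomized algorithm.

> **Pivot sampling:** Given a positive-semidefinite (psd) matrix $A\in\mathbb R^{N\times N}$ and an integer $1\le k\le N$, draw the first $k$ pivots of RPCholesky.

For an index set $S$, define the residual
$$A/S=A-A(:,S)A(S,S)^\dagger A(S,:).$$
RPCholesky [CETW, DV] starts from $S=\emptyset$ and repeatedly adds a pivot $s$ with distribution
$$\mathbb P\{s=j\}=\frac{R(j,j)}{\operatorname{tr}R},\qquad R=A/S. \tag{1.1}$$
It stops after $k$ steps, or earlier if $R=0$. The resulting approximation is $\widehat A=A-A/S$.

The accuracy of this method is now well understood. Epperly [Epp] showed that $O(r/\epsilon+r\sqrt{\log r})$ pivots bring the expected trace error within a factor $1+\epsilon$ of the best rank-$r$ error. This is nearly optimal for column selection. The arithmetic cost has been less clear.

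### 1.1. The cost of the diagonal

Each pivot requires $N$ new entries of $A$. Updating the residual diagonal in (1.1), however, takes up to $Nk$ operations per pivot.

Epperly, Tropp, and Webber [ETW] asked for the most efficient low-rank approximation method when $A$ is accessed through submatrices. Their accelerated RPCholesky uses rejection sampling to organize the updates into blocks. It is much faster in practice, but it still performs $\Theta(Nk^2)$ operations. This leaves a question:

> Can the pivots of RPCholesky be sampled in about the time it takes to read the pivot columns?

This paper shows that they can when $N$ is large relative to $k$. For smaller $N$, the only additional cost is about that of a $k\times k$ matrix product. The new algorithms never compute the whole residual diagonal. Instead, they read the $k\times k$ diagonal blocks of $A$, which at most doubles the number of distinct entries in the first algorithm.

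### 1.2. Computational model

An *operation* is an exact arithmetic operation, square root, comparison, uniform or Gaussian random draw, or evaluation of an entry of $A$.

An algorithm *$\delta$-simulates* RPCholesky if its ordered list of pivots is within total variation distance $\delta$ of the list generated by (1.1). It may abort and return no pivots, and this event counts toward $\delta$. Every probability bound for RPCholesky then holds with an additive loss of $\delta$. The expected trace error increases by at most $\delta\operatorname{tr}A$.

As in the low-memory algorithm of [ETW], the output is the set $S$ and a Cholesky factorization $A(S,S)=LL^\top$. A product with $\widehat A$ then costs $O(Nk)$ operations. The factor $A(:,S)L^{-\top}$ is not formed.

### 1.3. Illustrative comparison

The table summarizes the results. The first new bound requires $\delta\ge2^{-k}$. The second requires $N\ge k^{2+\gamma}$ and $\delta\ge N^{-c}$ for fixed $\gamma,c>0$.

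| Method | Operations | Storage | Pivot distribution |
|---|---|---|---|
| Simple or accelerated [CETW, ETW] | $O(Nk^2)$ | $O(Nk)$ | exact |
| Low-memory accelerated [ETW] | $O(Nk^2)$ | $O(N+k^2)$ | exact |
| Ridge leverage sampling [MM] | $\widetilde O(Nk^{\omega-1})$ | $\widetilde O(Nk)$ | different |
| Theorem 3.2(a) | $O((Nk+k^3)\log\frac k\delta)$ | $O(N\log\frac k\delta+k^2)$ | within $\delta$ |
| Theorem 3.2(b) | $O(Nk)$ | $O(N)$ | within $\delta$ |
| Theorem 3.3 | $\widetilde O(Nk+k^\omega)$ | $\widetilde O(Nk)$ | within $\delta$ |

Theorem 3.2 uses only classical arithmetic. Proposition 4.1 shows that $\Omega(Nk)$ operations are necessary. The paper contains no experiments or rounding error analysis, and it leaves the case $\delta=0$ open.

### 1.4. Outline

Section 2 describes the basic sampler. Section 3 states and proves the main results. Section 4 gives lower bounds, and section 5 treats three extensions.

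### 1.5. Notation

Submatrices are indexed as in MATLAB, and $G_I$ abbreviates $G(I,:)$. Eigenvalues are listed in decreasing order, and $\tau_r(A)=\sum_{i>r}\lambda_i(A)$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. Throughout, $N\ge2$ and $0<\delta\le1/2$.

The number $\omega\le3$ is fixed and strictly exceeds the matrix multiplication exponent; $\omega=2.38$ is allowed. The notation $\widetilde O$ hides a power of $\log(N/\delta)$ that may depend on $\omega$.

Two standard facts are used freely. First, $\operatorname{tr}(A/S)\ge\tau_{|S|}(A)$. Second,
$$x^\top(A/S)x=\min\{(x+y)^\top A(x+y):\operatorname{supp}y\subseteq S\}. \tag{1.2}$$

## 2. Faster RPCholesky by group sampling

The sampler first chooses a group of indices (section 2.1) and then an index within the group (section 2.2). Pseudocode appears in section 2.3.

### 2.1. Tracking the trace of each group

Partition $\{1,\dots,N\}$ into $\lceil N/k\rceil$ *groups* of size at most $k$. Draw a standard Gaussian matrix $G\in\mathbb R^{N\times t}$. For $R=A/S$ and a group $J$, set
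$$u_J=\frac1t\operatorname{tr}\bigl(G_J^\top R(J,J)G_J\bigr)
=\frac1t\Bigl[\operatorname{tr}\bigl(G_J^\top A(J,J)G_J\bigr)-\|L^{-1}A(S,J)G_J\|_F^2\Bigr]. \tag{2.1}$$

The two terms on the right may nearly cancel. Their difference is a quadratic form in the psd matrix $R(J,J)$, so it still estimates $\operatorname{tr}R(J,J)$ with *relative* accuracy. This is the reason for reading the off-diagonal entries of $A(J,J)$. Only $O(tN/k)$ quadratic forms are involved, and each can be updated in $O(k)$ operations per pivot.

### 2.2. From a group to an index

Arrange each group in a balanced binary tree whose leaves are single indices. For a sign vector $z\in\{\pm1\}^J$ and a node $I\subseteq J$, define
$$q_I=z_I^\top R(I,I)z_I=z_I^\top A(I,I)z_I-\|L^{-1}A(S,I)z_I\|^2. \tag{2.2}$$
Each value costs $O(k^2)$ operations.

The *bisection walk* starts at $J$. From a node with children $I_1,I_2$, it moves to $I_a$ with probability $q_{I_a}/(q_{I_1}+q_{I_2})$, where $0/0$ means $1/2$. The same vector $z$ is used at every level.

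Each $q_I$ is a crude trace estimate. Nevertheless, if $z$ is drawn with probability proportional to $q_J$, the walk ends at $j$ with probability *exactly* proportional to $R(j,j)$ (Lemma 3.4). Rejection sampling supplies such a vector $z$, up to a small truncation error.

### 2.3. The residual sampler

**Algorithm 2.1 (Residual sampler).** The parameters are $t$, a rejection constant $\beta$, and a budget $B$.

- **Setup.** Draw $G$, set $S=\emptyset$, and compute every $u_J$. Maintain $L$ and the matrices $Y_J=A(S,J)G_J$.
- **Insert$(s)$.**
  1. Compute $c=A(S,S)^{-1}A(S,s)$ and $\rho=A(s,s)-A(s,S)c$.
  2. For each group, compute $y=A(s,J)G_J$, subtract $\|y-c^\top Y_J\|^2/(t\rho)$ from $u_J$, and append the row $y$ to $Y_J$.
  3. Add $s$ to $S$ and extend $L$.
- **Delete$(s)$.** Remove $s$ from $S$, restore $L$ by Givens rotations, and remove the corresponding row $y$ from each $Y_J$. Compute $c$ and $\rho$ for the smaller set, and add $\|y-c^\top Y_J\|^2/(t\rho)$ to each $u_J$.
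- **Sample.** If every $u_J$ vanishes, report that $R=0$. Otherwise:
  1. *Propose.* Draw a group $J$ with probability proportional to $u_J$, and draw uniform signs $z\in\{\pm1\}^J$.
  2. *Accept or reject.* Accept with probability $\min\{1,q_J/(\beta u_J)\}$. On rejection, return to step 1.
  3. *Bisect.* Return the endpoint of the bisection walk.

The sampler aborts if it needs more than $B$ proposals in total. An alias table for the weights $u_J$ is rebuilt after each update, so drawing a group costs $O(1)$ operations. To simulate RPCholesky, alternate Sample and Insert.

### 2.4. Related work

Epperly and Moreno [EM] introduced rejection sampling for RPCholesky with a fixed proposal distribution. Its cost is roughly $N+k^3/\eta$, where $\eta$ is the relative trace error, so it slows down as the approximation improves. The algorithm of [ETW] refreshes the proposal distribution and pays for the diagonal. Divan and Gilles [DG] analyze pivots drawn within a constant factor of (1.1).

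The fastest earlier methods with spectrum-independent guarantees multiply an $N\times k$ matrix by a $k\times k$ matrix. They take $\widetilde O(Nk^{\omega-1})$ operations for Nyström approximation [MM], Frobenius-norm approximation [BCW], and determinantal sampling [ALV]. Known rectangular multiplication methods improve this exponent, but they do not reach $Nk$ when $N$ is polynomial in $k$.

Several ingredients below have precedents. Formula (2.1) is the randomized trace estimator [Hut, AT], used in the spirit of Freivalds's product test [Fre]. Trees have been used for determinantal sampling [GKMV], and linear sketches for adaptive sampling [MRWZ]. Both of those methods start from explicit feature vectors, which entry access does not provide. The proof of Theorem 3.3 borrows recursive elimination from [BH], the uniform sampling argument from [CLM+], and the idea of running a cheap draft process from speculative decoding [LKM].

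## 3. Theoretical results

The first result allows insertions and deletions to depend on earlier samples. A *client* is a randomized procedure that calls the sampler and sees only its answers. It must keep $|S|\le k$ and $A(S,S)$ nonsingular.

**Theorem 3.1 (Residual sampler).** Fix integers $n,t\ge1$, and set
$$\ell=\log\frac{16n}{\delta},\quad \beta=4e\,\ell\,e^{2\ell/t},\quad \Gamma=2+\frac{4\ell}t,\quad B=\lceil8\beta\Gamma(n+\ell)\rceil.$$
Consider any psd matrix $A$ and any client that requests at most $n$ samples. The transcript produced with Algorithm 2.1 is within total variation distance $\delta$ of the transcript produced with exact samples from (1.1).

Setup costs $O(tNk)$ operations, and each insertion or deletion costs $O(tN+k^2)$. All the samples together cost $O\bigl(k^2(n+\ell)\ell e^{3\ell/t}+nk^2\log k\bigr)$. The storage is $O(tN+k^2)$.

**Theorem 3.2 (RPCholesky with classical arithmetic).** For every psd matrix $A\in\mathbb R^{N\times N}$, Algorithm 2.1 $\delta$-simulates $k$ steps of RPCholesky and reads at most $2Nk$ distinct entries. The parameter $t$ can be chosen to give either of the following bounds.

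- (a) If $\delta\ge2^{-k}$, it uses $O((Nk+k^3)\log(k/\delta))$ operations and $O(N\log(k/\delta)+k^2)$ storage.
- (b) If $N\ge k^{2+\gamma}$ and $\delta\ge N^{-c}$, it uses $O(Nk)$ operations and $O(N)$ storage. The constants depend only on $\gamma,c>0$.

When $N<k^2$, the term $k^3$ dominates. A second algorithm reduces this term and also reads the columns in a few large blocks.

**Theorem 3.3 (RPCholesky for all dimensions).** For every psd matrix $A\in\mathbb R^{N\times N}$ and every $k\le N$, one can $\delta$-simulate $k$ steps of RPCholesky with $\widetilde O(Nk+k^\omega)$ operations and $\widetilde O(Nk)$ storage. Apart from the diagonal blocks $A(J,J)$, the algorithm requests $\widetilde O(1)$ submatrices of $A$.

### 3.1. Method of proof

Theorem 3.1 rests on the exact bisection identity and a coupling argument. The coupling shows that the matrix $G$ can be reused after it has influenced the pivots.

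Theorem 3.3 is harder because fast matrix multiplication needs large batches. Accelerated RPCholesky accepts large batches only while the residual trace decreases slowly. When the trace decreases quickly, the residual is close to a matrix of much lower rank, called a *draft*. The pivots of the draft can be sampled recursively. A stability bound determines how long they remain valid for the original matrix.

### 3.2. Organization of proof

Part I proves the bisection identity, and Part II deduces Theorems 3.1 and 3.2. Part III implements the batched operations. Part IV proves the stability bound. Part V combines these tools to prove Theorem 3.3.

### 3.3. Part I: The bisection identity

Let $\pi_I(j\mid z)$ be the probability that the bisection walk from $I$ ends at $j$. It depends only on $z_I$.

**Lemma 3.4 (Bisection).** For uniform signs $z$, every node $I$, and every $j\in I$,
$$\mathbb E\bigl[q_I\,\pi_I(j\mid z)\bigr]=R(j,j).$$

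*Proof.* At a leaf, $q_I=R(j,j)$. Otherwise, let $I$ have children $I_1\ni j$ and $I_2$. Then
$$\pi_I(j\mid z)=\frac{q_{I_1}}{q_{I_1}+q_{I_2}}\,\pi_{I_1}(j\mid z),\qquad
q_I=q_{I_1}+q_{I_2}+2z_{I_1}^\top R(I_1,I_2)z_{I_2}.$$
Replacing $z_{I_2}$ by $-z_{I_2}$ preserves the law of $z$ and the value of $\pi_I(j\mid z)$. It negates the cross term in $q_I$. Therefore
$$\mathbb E[q_I\pi_I(j\mid z)]=\mathbb E[(q_{I_1}+q_{I_2})\pi_I(j\mid z)]=\mathbb E[q_{I_1}\pi_{I_1}(j\mid z)].$$
Induction completes the proof. ∎

### 3.4. Part II: Analysis of the residual sampler

**Lemma 3.5 (Tails).** Let $M$ be psd with trace one. Let $z$ have uniform signs, and let $u=t^{-1}\operatorname{tr}(G^\top MG)$ for a standard Gaussian matrix $G$ with $t$ columns. For $\ell,x>0$,

- (a) $\mathbb E(z^\top Mz-4\ell)_+\le3e^{-\ell}$;
- (b) $\mathbb P\{u>2+4\ell/t\}\le e^{-\ell}$;
- (c) $\mathbb P\{u\le x\}\le(ex)^{t/2}$.

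*Proof.* Let $v$ be a unit vector and $\xi$ a standard Gaussian scalar. If $z$ has uniform signs or standard Gaussian entries, then
$$\mathbb Ee^{(v^\top z)^2/4}=\mathbb Ee^{\xi v^\top z/\sqrt2}\le\mathbb Ee^{\xi^2/4}=\sqrt2.$$
The spectral decomposition of $M$ and convexity give $\mathbb Ee^{z^\top Mz/4}\le\sqrt2$. Part (a) follows from $y_+\le(4/e)e^{y/4}$. Part (b) follows from $\mathbb Ee^{tu/4}\le2^{t/2}$ and Markov's inequality.

For (c), note that
$$\mathbb Ee^{-\theta u}=\prod_i(1+2\theta\lambda_i(M)/t)^{-t/2}\le(1+2\theta/t)^{-t/2},$$
and apply Markov's inequality with $\theta=t/(2x)$. ∎

The following form of the Chernoff bound will also be used. Suppose each of $B$ trials succeeds with conditional probability at least $p$, and let $X$ count the successes. If $Bp\ge4(n+\ell)$, then
$$\mathbb P\{X<n\}\le e^n\,\mathbb Ee^{-X}\le e^{n-Bp/2}\le e^{-\ell}. \tag{3.1}$$

*Proof of Theorem 3.1.* The rank-one update formula for $R$ shows that Insert and Delete preserve (2.1). Almost surely, for all $S$ and $J$, the weight $u_J$ vanishes only when $R(J,J)=0$. Thus a zero residual is reported correctly. Ignore the budget until Step 3.

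***Step 1: One sample.*** Fix $G$ and $S$ with $R=A/S\ne0$. Give each pair $(J,z)$ the ideal weight $2^{-|J|}q_J$. These weights sum to $\operatorname{tr}R$. By Lemma 3.4, drawing a pair by ideal weight and bisecting yields exactly (1.1).

The accepted pair has probability proportional to $2^{-|J|}\min\{q_J,\beta u_J\}$. The truncation removes the fraction
$$\Delta(G,S)=\frac1{\operatorname{tr}R}\sum_J\mathbb E_z(q_J-\beta u_J)_+$$
of the ideal weight. Hence the returned index is within total variation distance $\Delta(G,S)$ of (1.1). Each proposal is accepted with probability
$$\frac{(1-\Delta(G,S))\operatorname{tr}R}{\beta\sum_Ju_J}. \tag{3.2}$$

Now average over $G$. Consider a group with $w=\operatorname{tr}R(J,J)>0$. Lemma 3.5(c) gives $\mathbb P\{\beta u_J<4\ell w\}\le e^{-\ell}$. On this event the group's summand is at most $w$. Off this event it is at most $3e^{-\ell}w$, by Lemma 3.5(a). Thus, for every fixed $S$,
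$$\mathbb E\,\Delta(G,S)\le4e^{-\ell}. \tag{3.3}$$

***Step 2: Adaptive use.*** Conditional on $G$, couple the actual and ideal transcripts maximally at each sample for as long as they agree. Let $S_i$ be the set at the $i$th sample of the ideal transcript. The ideal transcript is independent of $G$. By (3.3), the transcripts separate with probability at most
$$\sum_i\mathbb E\,\Delta(G,S_i)\le4ne^{-\ell}.$$

***Step 3: The budget.*** Call $(G,S)$ good if $\Delta(G,S)\le1/2$ and $\sum_Ju_J\le\Gamma\operatorname{tr}R$. Apply Markov's inequality to (3.3), and apply Lemma 3.5(b) to the block-diagonal part of $R$. It follows that the ideal transcript meets a pair that is not good with probability at most $9ne^{-\ell}$.

At a good pair, (3.2) is at least $1/(2\beta\Gamma)$. By (3.1), the probability of spending $B$ proposals at good pairs with fewer than $n$ acceptances is at most $e^{-\ell}$. The total error is at most $(13n+1)e^{-\ell}\le\delta$.

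***Step 4: Cost.*** There are at most $2N/k$ groups. Each costs $O(tk^2)$ operations at setup, $O(tk)$ operations per update, and $O(tk)$ storage. Updating $L$ and computing $c$ cost $O(k^2)$. Each proposal evaluates (2.2) once, and each walk evaluates it $O(\log k)$ times. Entries of $A$ are regenerated when needed. Finally, $\beta\Gamma=O(\ell e^{3\ell/t})$. ∎

*Proof of Theorem 3.2.* Only the diagonal blocks and the pivot columns are read. With $n=k$, Theorem 3.1 gives the operation count
$$O\bigl(tNk+k^2(k+\ell)\ell e^{3\ell/t}\bigr).$$
For (a), take $t=\lceil\ell\rceil$ and note that $\ell=O(k)$. For (b), take a constant $t$ with $3(1+c)/t<\gamma/(2+\gamma)$. Since $e^\ell\le16N^{1+c}$ and $k^2\le N^{2/(2+\gamma)}$, the second term is $O(Nk)$. ∎

### 3.5. Part III: Batched operations

Choose $2<\omega_0<\omega$ so that $m\times m$ matrices can be multiplied in $O(m^{\omega_0})$ operations. For the rest of section 3, set
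$$\gamma=\omega-\omega_0,\qquad h=\lceil\log_2N\rceil,\qquad\zeta=(\delta/N)^c,\qquad\ell=\log(1/\zeta),$$
where $c$ is a large constant depending on $\omega$.

One can scan the indices of an $m\times m$ psd matrix in order, deciding whether to eliminate each one from its current diagonal entry, in $O(m^{\omega_0})$ operations. To do so, process the first half recursively, form the Schur complement on the second half, and recurse again [BH]. The same routine discards dependent indices and computes Cholesky factors, inverses, and orthonormal bases.

The algorithm handles two kinds of $N\times N$ psd matrices, each with its own *unit* of cost.

- A *residual* is $Z=A/S$ with $|S|=\widetilde O(k)$. Its unit is $\widetilde O(Nk+k^{\omega_0})$ operations. Put $d=k$ in this case.
- A *factored matrix of width $d$* is $Z=VCC^\top V^\top$, where $V\in\mathbb R^{N\times K}$, $C\in\mathbb R^{K\times d}$, and $d\le K=\widetilde O(k)$. Its unit is $\widetilde O(kd^{\omega_0-1})$ operations.

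When $V$ is created, compute $\Pi V$ for a subsampled randomized Hadamard transform $\Pi$ with $\widetilde O(K)$ rows. This takes $\widetilde O(NK)$ operations. By [BG], except with probability $\zeta$,
$$\tfrac12\|Vx\|^2\le\|\Pi Vx\|^2\le2\|Vx\|^2\quad\text{for all }x. \tag{3.4}$$
Assume (3.4) from now on.

For a factored matrix, $Z/S$ is obtained by replacing $C$ with $C(I-P_S)$, where $P_S$ projects onto the row space of $V(S,:)C$. The function $\widehat\rho(S)=2\|\Pi VC(I-P_S)\|_F^2$ decreases as $S$ grows and satisfies
$$\operatorname{tr}(Z/S)\le\widehat\rho(S)\le4\operatorname{tr}(Z/S). \tag{3.5}$$
For $|S|\le d$, the update and the value $\widehat\rho(S)$ each cost one unit.

**Node estimates.** Take $t=O(h^2\ell)$ Gaussian columns and set $u_I=t^{-1}\operatorname{tr}(G_I^\top Z(I,I)G_I)$. Gaussian trace estimation of a psd matrix has relative error $\epsilon$ with probability $1-p$ once $t\ge20\epsilon^{-2}\log(2/p)$ [AT]. There are fewer than $2N$ nodes. Thus, if $Z$ is independent of $G$, then except with probability $\zeta$,
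$$|u_I-\operatorname{tr}Z(I,I)|\le\frac{\operatorname{tr}Z(I,I)}{10h}\quad\text{for every node }I. \tag{3.6}$$

The estimates at all roots, or at any $\widetilde O(d)$ disjoint nodes, cost one unit:

- For a residual, use the trees of section 2 and a fresh $G$. In (2.1), the products with blocks of $A$ cost $\widetilde O(Nk)$ because the nodes are disjoint. Applying $L^{-1}$ costs $\widetilde O(Nk)$ for all the roots, or $\widetilde O(k^{\omega_0})$ for a batch of $\widetilde O(k)$ nodes.
- For a factored matrix, use one balanced tree on all $N$ indices. When $V$ is created, draw $G$ and store $G_I^\top V_I$ at every node, at cost $\widetilde O(NK)$. A batch of estimates is then one product with $C$.

A *round* of accelerated RPCholesky [ETW] draws $b$ independent proposals from the diagonal of $Z$. It accepts each proposal $j$ in turn with probability $R(j,j)/Z(j,j)$, where $R$ is the current residual of $Z$.

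**Lemma 3.6 (Rounds).** Let $Z\ne0$ be of either kind and independent of $G$. Let $1\le r\le d$ and $b=\lceil8(r+\ell)\rceil$. A round can be simulated in one unit with total variation error at most $2\zeta$. An exact round accepts at least one pivot. Except with probability $\zeta$, it accepts at least $r$ pivots or halves the trace.

*Proof.* For each index $j$, let $v_j$ be the estimate at its root times the product of $u_I/(u_I+u_{I'})$ along its path, where $I'$ is the sibling of $I$. With exact traces this product telescopes. Hence (3.6) gives $v_j/2\le Z(j,j)\le2v_j$.

Draw $\lceil16(b+\ell)\rceil$ independent candidates with probabilities proportional to $v_j$ by descending the trees together, one level at a time. Compute their exact diagonal entries in a batch. Retain each candidate with probability $Z(j,j)/(2v_j)\ge1/4$. The retained indices are independent exact samples. By (3.1), there are at least $b$ of them except with probability $\zeta$. Form the principal submatrix on the first $b$ and apply the recursive scan. All of this costs one unit.

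In an exact round, each proposal is accepted with conditional probability $\operatorname{tr}R/\operatorname{tr}Z$. This equals one for the first proposal and is at least $1/2$ until the trace halves. Apply (3.1). ∎

**Lemma 3.7 (Drafts).** Let $Z$ be a residual with $r=k$, or a factored matrix with $r\ge2$ and $2r+1\le d$. One unit suffices to compute a factored matrix $Z_1\preceq Z$ and a number $\varepsilon$ such that, except with probability $O(\zeta)$,
$$\operatorname{tr}(Z-Z_1)\le\varepsilon\le\kappa\,\tau_r(Z),\qquad\log\kappa=O(\ell^2).$$
In the first case, $Z_1$ has width $O(k\ell^3)$. In the second, it has width at most $2r+1$ and uses the same $V$.

*Proof.* ***Factored matrices.*** Put $Y=\Pi VC$. Let $Q$ be an orthonormal basis for the range of $Y^\top\Omega$, where $\Omega$ is Gaussian with $2r+1$ columns. By [HMT, Thm. 10.5],
$$\mathbb E\|Y(I-QQ^\top)\|_F\le\bigl(2\tau_r(Y^\top Y)\bigr)^{1/2}.$$
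Define $Z_1$ by the coefficient matrix $CQ$, and set $\varepsilon=2\|Y(I-QQ^\top)\|_F^2$. Markov's inequality and (3.4) give the claim with $\kappa=8\zeta^{-2}$.

***Residuals.*** Order the indices at random. Let $W_a$ contain the first $\min\{2^a,N\}$ of them, and put $m=4(k+1)h$. Start with $T_0=W_0$.

Given $T_a$, restrict the trees to $W_{a+1}$ and descend using node estimates for $Z/T_a$. At each level, keep only the $m$ nodes with the largest estimates, treating a leaf as its own child. Add the surviving leaves to $T_a$ to obtain $T_{a+1}$.

For the analysis, fix $\lambda>\tau_k(Z)$ and write $Z=X^\top X$ with columns $x_j$. Let $X_a=X(:,W_a)$. Call $j\in W_{a+1}\setminus W_a$ *exceptional* if
$$x_j^\top(X_aX_a^\top+\lambda I)^{-1}x_j>1.$$
Equivalently, the $\lambda$-ridge leverage score of $j$ within $W_a\cup\{j\}$ exceeds $1/2$. The scores within any set sum to at most $\sum_i\lambda_i(Z)/(\lambda_i(Z)+\lambda)\le k+1$. By exchangeability, each new index is exceptional with probability at most $2(k+1)/(|W_a|+1)$. The expected total over all levels is therefore at most $m/2$. With probability at least $1/2$, there are at most $m$ exceptional indices.

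Assume this event and (3.6). Let $e_a$ be the trace of $Z/T_a$ on $W_a$. A new index that is not exceptional satisfies $x_j=[\,X_a\ \ \sqrt\lambda I\,]w$ with $\|w\|\le1$. Projecting away from the columns indexed by $T_a$ gives $(Z/T_a)(j,j)\le y$, where $y=e_a+\lambda$. The same bound holds on $W_a$.

A node whose estimate exceeds $2Ny$ must therefore contain an exceptional index. There are at most $m$ such nodes at any level. All ancestors of an index with diagonal entry above $4Ny$ are such nodes, so that index survives. Consequently,
$$e_{a+1}+\lambda\le5N^2(e_a+\lambda),\qquad\operatorname{tr}(Z/T_h)\le(5N^2)^h\lambda.$$
The procedure does not depend on $\lambda$. Letting $\lambda\downarrow\tau_k(Z)$ shows that $\operatorname{tr}(Z/T_h)\le(5N^2)^h\tau_k(Z)$ with probability at least $1/2-h\zeta\ge1/3$.

Let $T$ be the union of the outputs of $O(\ell)$ independent repetitions. Then $|T|=O(k\ell^3)$, and the same trace bound fails with probability at most $\zeta$. Set $Z_1=Z-Z/T$, and let $\varepsilon$ be twice the sum of fresh root estimates for $Z/T$.

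To factor $Z_1$, order $S$ before $T$, discard dependent indices, and compute $A(S\cup T,S\cup T)=LL^\top$. Take $V=A(:,S\cup T)$, and let $C$ contain the columns of $L^{-\top}$ that follow the first $|S|$. ∎

### 3.6. Part IV: Stability of the pivot distribution

Elimination can amplify the difference between a matrix and its draft. The next lemma limits this amplification in terms of the decrease in the trace.

**Lemma 3.8 (Stability).** Let $Z_1\preceq Z$ be $N\times N$ psd matrices, and let $\varepsilon\ge\operatorname{tr}(Z-Z_1)$. Suppose $\widehat\rho$ satisfies (3.5) for $Z_1$. Set
$$\theta=\min\Bigl\{3^{N+1}\zeta^{-2}\varepsilon,\ \ (3\zeta^{-4}\varepsilon)^{\frac1{2h+1}}\bigl(4N\widehat\rho(\emptyset)\bigr)^{\frac{2h}{2h+1}}\Bigr\}. \tag{3.7}$$
Run RPCholesky on $Z_1$ until the pivot set first satisfies $\widehat\rho(S)\le\theta$.

- (a) The list of pivots is within total variation distance $6N\zeta$ of a run on $Z$ with the same stopping rule.
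- (b) With probability at least $1-2\zeta$, the final set satisfies $\operatorname{tr}(Z/S)\le2\theta+\varepsilon$.

*Proof.* If $\theta=0$, then $Z=Z_1$ or $Z_1=0$, and both claims are immediate. Assume $\theta>0$. For the run on $Z_1$, write
$$R_i=Z_1/S_i,\qquad\rho_i=\operatorname{tr}R_i,\qquad\alpha_i=\|R_i\|/\rho_i\le1,\qquad\sigma_i=\sum_{a<i}\alpha_a.$$

***Step 1: Growth of the difference.*** If the next pivot is $s$, let $W_i=I-\mathbf e_sR_i(s,:)/R_i(s,s)$, where $\mathbf e_s$ is a coordinate vector. Then $R_{i+1}=W_i^\top R_iW_i$. Define $E_0=Z-Z_1$ and $E_{i+1}=W_i^\top E_iW_i$. The product $W_0\cdots W_{i-1}$ changes a vector only on $S_i$. Hence (1.2) gives
$$R_i\preceq Z/S_i\preceq R_i+E_i. \tag{3.8}$$
Expand $\operatorname{tr}E_{i+1}$ and average over $s$:
$$\mathbb E[\operatorname{tr}E_{i+1}\mid\text{past}]
=\operatorname{tr}E_i-\frac{2\operatorname{tr}(R_iE_i)}{\rho_i}
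+\sum_{s:\,R_i(s,s)>0}\frac{E_i(s,s)\,(R_i^2)(s,s)}{\rho_i\,R_i(s,s)}
\le(1+\alpha_i)\operatorname{tr}E_i.$$
The inequality uses $\operatorname{tr}(R_iE_i)\ge0$ and $R_i^2\preceq\|R_i\|R_i$. Thus $e^{-\sigma_i}\operatorname{tr}E_i$ is a nonnegative supermartingale.

***Step 2: Decay of a high moment.*** This step uses a trace inequality from [Epp], with a short proof for completeness. Let $v=R_i^{1/2}\mathbf e_s/\sqrt{R_i(s,s)}$ and $P=I-vv^\top$. The matrices $R_{i+1}$ and $PR_iP$ have the same eigenvalues. Jensen's inequality in an eigenbasis of $PR_iP$ on $v^\perp$ gives
$$\operatorname{tr}R_{i+1}^h\le\operatorname{tr}(PR_i^hP)=\operatorname{tr}R_i^h-v^\top R_i^hv.$$
The conditional mean of $vv^\top$ is $R_i/\rho_i$. The power mean inequality gives
$$\frac{\operatorname{tr}R_i^{h+1}}{\operatorname{tr}R_i^h}\ge N^{-1/h}\|R_i\|\ge\frac{\|R_i\|}2.$$
Therefore $\mathbb E[\operatorname{tr}R_{i+1}^h\mid\text{past}]\le(1-\alpha_i/2)\operatorname{tr}R_i^h$. So $e^{\sigma_i/2}\operatorname{tr}R_i^h$ is also a nonnegative supermartingale.

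***Step 3: Comparison.*** By the maximal inequality, with probability at least $1-2\zeta$, neither supermartingale ever exceeds $1/\zeta$ times its initial value. Work on this event.

Before stopping, $\rho_i>\theta/4$. Also, $\operatorname{tr}R_i^h\ge(\rho_i/N)^h$ and $\sigma_i\le N$. Hence
$$e^{\sigma_i}\le\min\bigl\{3^N,\ \zeta^{-2}(4N\widehat\rho(\emptyset)/\theta)^{2h}\bigr\}.$$
Use $\sigma_{i+1}\le\sigma_i+1$ and whichever term attains the minimum in (3.7). This gives
$$\max\{\operatorname{tr}E_i,\operatorname{tr}E_{i+1}\}\le3\zeta^{-1}e^{\sigma_i}\varepsilon\le\zeta\theta. \tag{3.9}$$
If at least one pivot is taken, (3.8) and (3.9) bound the final trace by $\theta+\zeta\theta$. Otherwise it is at most $\theta+\varepsilon$. This proves (b).

By (3.8), the next-pivot distributions for $Z$ and $Z_1$ at $S_i$ differ by at most $\operatorname{tr}E_i/\rho_i$ in total variation. Before stopping, this is at most $4\zeta$ on the event above. Under a stepwise maximal coupling, the runs first separate at any given step with probability at most $6\zeta$. There are at most $N$ steps, which proves (a). ∎

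### 3.7. Part V: The recursion

*Proof of Theorem 3.3.* If $k=O(\ell^3)$ or $k^\gamma<25$, simple RPCholesky already meets the stated bounds. Thus assume that $k^\gamma\ge25$ and that every draft has width at most $k^2$.

A *draft step* on the current matrix $Z$ consists of the following actions:

1. Construct $Z_1$ and $\varepsilon$ by Lemma 3.7.
2. Recursively sample the complete pivot list of $Z_1$.
3. Find the prefix specified in Lemma 3.8 by binary search on $\widehat\rho$.
4. Eliminate this prefix from $Z$, and discard the rest of the list.

An *epoch with target $r$* consists of $O(\ell^2)$ draft steps followed by $O(\ell^3)$ rounds from Lemma 3.6. It ends early if the matrix vanishes.

At the top level, run one epoch on $A$ with target $k$, stopping as soon as $k$ pivots are available. For a factored matrix of width $d>k^\gamma$, run $\lceil k^\gamma\rceil$ epochs with target $r=\lceil d/k^\gamma\rceil$. For width $d\le k^\gamma$, run $d$ rounds with $r=1$.

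***Step 1: Progress.*** Assume the conclusions of Lemmas 3.6–3.8 hold. The claim is that an epoch takes at least $r$ pivots or exhausts the matrix.

Let $Z_0$ be its initial matrix and $\tau=\tau_r(Z_0)$. If $\tau=0$, then $\varepsilon=\theta=0$, and the first draft step exhausts the matrix. Otherwise, suppose the epoch takes fewer than $r$ pivots. Then the potential
$$\Phi=\log(\operatorname{tr}Z/\tau)$$
stays nonnegative. Since $Z\preceq Z_0$, every draft has $\varepsilon\le\kappa\tau$. Also, $\widehat\rho(\emptyset)\le4\operatorname{tr}Z$. By (3.7) and Lemma 3.8(b), a draft step produces a new potential
$$\Phi'\le\min\Bigl\{2N,\ \frac{2h}{2h+1}\Phi\Bigr\}+O(\ell^2).$$

After the first draft step, $\Phi\le2N+O(\ell^2)$, whatever the spectrum. After $O(h\log N)=O(\ell^2)$ further steps, $\Phi=O(\ell^3)$. Each subsequent round accepts fewer than $r$ pivots, so it lowers $\Phi$ by at least $\log2$. After $O(\ell^3)$ rounds the potential is negative, a contradiction.

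It follows that the top level obtains $k$ pivots or exhausts $A$. Every recursive call exhausts its matrix, whose rank is at most its width.

***Step 2: Cost.*** Let $\mathcal T(d)$ bound the cost for width at most $d$. A call with $d>k^\gamma$ makes $O(k^\gamma\ell^2)$ recursive calls, each of width at most $2r+1\le5d/k^\gamma$. Hence
$$\mathcal T(d)\le O(k^\gamma\ell^2)\,\mathcal T(5d/k^\gamma)+\widetilde O(k^{1+\gamma}d^{\omega_0-1}).$$
The last term also covers the base case.

The width shrinks by a factor of at least $k^{\gamma/2}$ per level, so the depth is $O(1/\gamma)$. The sum of the widths grows by a factor $O(\ell^2)$ per level. For $d=\widetilde O(k)$, it follows that $\mathcal T(d)=\widetilde O(k^{\omega_0+\gamma})=\widetilde O(k^\omega)$.

The top level makes $\widetilde O(1)$ such calls and uses $\widetilde O(1)$ units of its own. Only the top level reads $A$. Each of its units requests $\widetilde O(1)$ submatrices beyond the diagonal blocks. At any time, the stored arrays occupy $\widetilde O(Nk)$ space.

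***Step 3: Distribution.*** First replace every round by an exact round. After this replacement, the Gaussian matrices used to generate proposals are independent of the execution. The coupling from the proof of Theorem 3.1 bounds the error by $2\zeta$ per round, even when $G$ is reused.

Next proceed by induction on the depth. Replace each recursive call by an exact run on its draft. By Lemma 3.8(a), replace the retained prefix by a stopped run on the current matrix.

The resulting procedure is a sequence of trials. Given the past, each trial appends $j$ with probability $aR(j,j)/\operatorname{tr}R$, where $R$ is the current residual and $a\in[0,1]$ does not depend on $j$. In a stopped run, $a=1$. In a round that started from $Z$, $a=\operatorname{tr}R/\operatorname{tr}Z$.

Complete the list with ordinary RPCholesky steps if necessary. Summing over the trial at which the next pivot arrives shows that each pivot has conditional law (1.1). By Step 1, completion is needed only when one of the lemmas fails.

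There are $N^{O(1)}\ell^{O(1)}$ subroutine calls, with exponents depending only on $\omega$. Each contributes error $O(N\zeta)$. For large enough $c$, the total is at most $\delta$. ∎

## 4. Lower bounds

The term $Nk$ cannot be improved, even if the algorithm returns only the indices.

**Proposition 4.1 (Necessary entries).** Let $2\le k\le N/8$. An algorithm that returns at most $k$ indices and $\frac12$-simulates RPCholesky on every psd matrix must read at least $N(k-1)/64$ entries in expectation on some input.

*Proof.* Give the indices independent uniform labels in $\{1,\dots,k-1\}$. Set $A(i,j)=1$ when the labels agree and $A(i,j)=0$ otherwise. Form $A_j$ by zeroing the off-diagonal entries in row and column $j$. The matrix $A_j$ is psd with rank at most $k$. RPCholesky exhausts it and must select $j$.

Run the algorithm on $A$ and $A_j$ with the same random choices. The runs agree until the first finds an off-diagonal one in row or column $j$. The run on $A_j$ does not depend on the label of $j$. So the probability of finding such an entry within the first $q$ off-diagonal queries involving $j$ is at most $q/(k-1)$.

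Let $m_j$ count those queries in the run on $A$. Let $Q$ be the expected total number of queries, so that $\sum_j\mathbb Em_j\le2Q$. With $q=\lfloor(k-1)/8\rfloor$,
$$\tfrac12\le\mathbb P\{j\text{ is returned on }A\}+\tfrac18+\mathbb P\{m_j\ge q+1\}.$$
Average over $j$ and apply Markov's inequality to obtain $\frac12\le\frac14+\frac{16Q}{N(k-1)}$. ∎

The next result is evidence that both random pivoting and the additional entries are needed. Greedy pivoting always selects a largest residual diagonal entry.

**Proposition 4.2 (Reduction from triangle detection).** Suppose one of the following tasks can be performed on all psd matrices in $\widetilde O(Nk+k^\omega)$ operations:

- (a) $0.1$-simulating RPCholesky while reading only the diagonal and the columns that are returned;
- (b) finding the first $k$ greedy pivots with probability $0.9$, with unrestricted entry access.

Then a triangle in an $n$-vertex graph can be detected with high probability in $\widetilde O(n^{3-1/(\omega-1)})$ operations.

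For $\omega=2.38$, this bound is $O(n^{2.28})$. The best known bound for dense graphs comes from matrix multiplication [IR] and has exponent above $2.37$.

*Proof.* Fix a set $U$ of $k$ vertices with adjacency matrix $B$. For each vertex $j$, let $c_j\in\{0,1\}^k$ indicate its neighbors in $U$. Set
$$C=[c_1\ \cdots\ c_n],\qquad M=I-\frac B{2k},\qquad\theta_j=\frac{c_j^\top Bc_j}{2k},\qquad a=10nk.$$
Then $\frac12I\preceq M\preceq\frac32I$ and $c_j^\top Mc_j=\|c_j\|^2-\theta_j$. If $j$ forms a triangle with an edge in $U$, then $\theta_j\ge1/k$. Otherwise $\theta_j=0$. Compute $M^{-1}$ in $O(k^\omega)$ operations, and define
$$A_D=\begin{bmatrix}a^2M^{-1}&aC\\aC^\top&D\end{bmatrix}.$$
The Schur complement of the leading block is $D-C^\top MC$. While only leading indices have been eliminated, every remaining leading diagonal entry is at least $2a^2/3$.

***Part (a).*** Take $D=C^\top MC+\operatorname{diag}(\theta_j)$, and append one isolated diagonal entry $1/(10k)$. The matrix is psd. Its leading columns are explicit, and so is its diagonal, because $D(j,j)=\|c_j\|^2$.

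The diagonal outside the leading block sums to at most $2nk$. The first $k$ pivots are therefore the leading indices except with probability at most $3nk^2/a^2\le0.03$. The next pivot is the isolated index if every $\theta_j$ vanishes. Otherwise it is a vertex with probability at least $10/11$.

Run the algorithm for $k+1$ pivots. Stop when it first requests or returns a column outside the leading block, and report a triangle if that column is a vertex. No off-diagonal entry of $D$ is ever needed. The error probability is below $1/3$.

***Part (b).*** Take $D=\operatorname{diag}(\|c_j\|^2+2nk)$. All entries are explicit, and the matrix is psd because $\|C^\top MC\|\le3nk/2$. Greedy pivoting takes the leading indices first. The residual diagonal is then $2nk+\theta_j$, so the next pivot maximizes $\theta_j$. Test this one vertex in $O(k^2)$ operations.

Finally, $O((n/k)^2)$ sets $U$ cover all pairs of vertices. Repeat each test $O(\log n)$ times and take $k=\lceil n^{1/(\omega-1)}\rceil$. The total cost is $\widetilde O((n/k)^2(nk+k^\omega))=\widetilde O(n^{3-1/(\omega-1)})$. ∎

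## 5. Extensions

### 5.1. Determinantal point processes

If $\operatorname{rank}A\ge k$, the $k$-determinantal point process ($k$-DPP) is the distribution $\pi(S)\propto\det A(S,S)$ on sets of size $k$. The algorithm of [ALV] takes $\widetilde O(Nk^{\omega-1})$ operations for its first sample. For $N\ge k^2$, the next bound is nearly linear in $Nk$.

**Corollary 5.1.** For a psd matrix of rank at least $k$, a sample within total variation distance $\delta$ of the $k$-DPP can be drawn in $O((Nk+k^3)\log^2(k/\delta))$ operations.

*Proof.* Let $\nu$ be the law of the RPCholesky pivot set. Any ordering of $S$ has probability at most $\det A(S,S)/\prod_{i=0}^{k-1}\tau_i(A)$. The normalizing constant of $\pi$ is the $k$th elementary symmetric polynomial in the eigenvalues, which is at most $\prod_{i=0}^{k-1}\tau_i(A)$. Hence $\nu\le k!\,\pi$, as observed in [DV]. The relative entropy of $\nu$ with respect to $\pi$ is therefore at most $k^2$.

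Consider the walk that deletes a uniform element of $S$ and then inserts an index drawn from (1.1). This is the down-up walk for $\pi$. The distribution $\pi$ is strongly Rayleigh [AOR] and hence strongly log-concave. Each step therefore contracts relative entropy by a factor $1-1/k$ [CGM].

By Pinsker's inequality, $\lceil k\log(2k^2/\delta^2)\rceil$ steps reach distance $\delta/2$. Apply Theorem 3.1 to the initialization and the walk together, with error $\delta/2$ and $t=\lceil\ell\rceil$. ∎

### 5.2. Kernel ridge regression

The implicit form of $\widehat A$ is enough for regression. The argument uses a known spectral bound; see [Epp, Thm. 1.4] and its operator version [FMS+, Thm. 2.4]. For $r\ge1$ and $u>0$, put $s=r+\tau_r(A)/u$. After $O(s\log(2s))$ pivots, RPCholesky satisfies
$$\|A-\widehat A\|\le\lambda_{r+1}(A)+u\quad\text{with probability at least }0.99. \tag{5.1}$$

**Corollary 5.2.** Let $A$ be psd, $\mu>0$, $0<\epsilon<1$, and $x=(A+\mu I)^{-1}y$. Suppose a bound $d\ge\max\{1,\operatorname{tr}(A(A+\mu I)^{-1})\}$ is given. With probability at least $0.9$, one can compute $\widehat x$ with $\|\widehat x-x\|\le\epsilon\|x\|$ in $O(Nd/\epsilon+(d/\epsilon)^\omega)$ operations, up to factors polylogarithmic in $N$, $1/\epsilon$, and $2+\operatorname{tr}A/\mu$.

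The leading term matches the $\Omega(Nd/\epsilon)$ lower bound on kernel evaluations in [FWY].

*Proof.* Put $u=\epsilon\mu/4$ and $r=\lceil8d/\epsilon\rceil$. Then $\sum_i\lambda_i/(\lambda_i+u)\le r/2$. It follows that $\lambda_{r+1}\le u$ and $\tau_r(A)\le ru$. By (5.1) and Theorem 3.3, $k=\min\{N,O(r\log r)\}$ pivots give $\|A-\widehat A\|\le\epsilon\mu/2$ with probability at least $0.98$.

For $\widetilde x=(\widehat A+\mu I)^{-1}y$, the resolvent identity gives $\|\widetilde x-x\|\le\epsilon\|x\|/2$. With $C=A(:,S)$, the Woodbury identity gives
$$\widetilde x=\frac{y-Cw}{\mu},\qquad w=\operatorname*{argmin}_v\ \|Cv-y\|^2+\mu\|L^\top v\|^2.$$

Precondition this least-squares problem with an embedding as in (3.4), following [RT]. The setup costs $\widetilde O(Nk+k^\omega)$. Starting from zero, $O(\log(1/\epsilon'))$ conjugate gradient iterations, each of cost $O(Nk)$, give $\|C(\widehat w-w)\|\le\epsilon'\|y\|$. Take $\epsilon'=\epsilon\mu/(2(\operatorname{tr}A+\mu))$ and $\widehat x=(y-C\widehat w)/\mu$. Since $\|y\|\le(\operatorname{tr}A+\mu)\|x\|$, the additional error is at most $\epsilon\|x\|/2$. ∎

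### 5.3. Randomly pivoted QR

Randomly pivoted QR on a matrix $X$ has the same pivot law as RPCholesky on $X^\top X$; see [ETW, sec. 5]. Sketch-based simulation of this law goes back to [MRWZ]. The bisection identity gives the following bound, where $\operatorname{nnz}$ counts nonzero entries.

**Corollary 5.3.** Let $X\in\mathbb R^{M\times N}$ have no zero columns, and let $k\le N$ and $\delta\ge2^{-k}$. The first $k$ pivots of randomly pivoted QR can be sampled within total variation distance $\delta$, together with an orthonormal basis for the selected columns, in
$$O\bigl((\operatorname{nnz}(X)+Mk^2)\log(N/\delta)\bigr)\quad\text{operations.}$$

*Proof.* Steps 1–3 in the proof of Theorem 3.1 hold for any partition. Pack the columns into at most $k+1$ groups, each with at most $\operatorname{nnz}(X)/k+M$ nonzeros. Take $t=\lceil\ell\rceil$, compute the products $X(:,J)G_J$, and maintain an orthonormal basis $Q$ for the pivot columns.

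A new basis vector $v$ lowers $u_J$ by $\|v^\top X(:,J)G_J\|^2/t$. An insertion thus costs $O(tMk)$. Each value $q_I=\|(I-QQ^\top)X(:,I)z_I\|^2$ costs $O(\operatorname{nnz}(X)/k+Mk)$. The proposals and walks require $O(k\ell+k\log N)$ such values. ∎
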